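\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\sech}{sech}

\begin{document}

\title{A Wedge of Mixed Phase at the Multicritical Point of the Ising Spin Glass on Highly Connected Scale-Free Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nishimori and Sherrington argued that, on any lattice, a mixed phase with continuous replica symmetry breaking must narrow to a cusp at the multicritical point, and that its boundary, the AT line, should start vertically. We give counterexamples to both assertions. They are $\pm J$ Ising models on scale-free networks with degree exponent $3<\lambda<4$, in the limit of large mean degree, with the Parisi measure as the spin glass order parameter. We find the initial direction of the AT line exactly. As $\lambda$ varies, it takes every direction strictly between the vertical and the Nishimori line. Next to the AT line lies a wedge of positive angle in which the system is ferromagnetic and the Parisi measure is supported on an interval. For general expected degrees of finite variance, in the same limit, we prove that the boundary of replica symmetry below the Nishimori line starts vertically if and only if the truncated third moment of the degrees is slowly varying.
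\end{abstract}

\section*{Introduction}

Gauge symmetry is one of the few sources of information about spin glasses that does not depend on the lattice. Nishimori and Sherrington \cite{NS} used it to show that the magnetization and the replica overlap have the same distribution on the Nishimori line. They concluded that this line is free of replica symmetry breaking (RSB).

By differentiating their identity they also argued for a restriction on the phase diagram near the multicritical point. If the mixed (glassy ferromagnetic) phase has an overlap distribution with a continuous part, its two boundaries should be tangent there, and the de Almeida--Thouless (AT) line \cite{AT} should be vertical. A mixed phase opening at a positive angle was allowed only for RSB with several delta functions. The cusp is the accepted picture for the Sherrington--Kirkpatrick (SK) model, and the argument was offered for any lattice and any range of interaction.

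We show that this restriction cannot be made into a theorem. It fails on scale-free networks of large mean degree whenever the degree exponent lies between $3$ and $4$. No weaker bound on the direction of the AT line can replace it, since all directions between the vertical and the Nishimori line occur. We also determine for which degree distributions the vertical start is correct.

The closest earlier work is that of Kim, Rodgers, Kahng and Kim \cite{KRKK}. They derived the replica-symmetric (RS) equations and the AT condition on scale-free networks by the replica method, and found $\lambda$-dependent spin glass exponents for $3<\lambda<4$. Their analysis rests on the RS solution, and they took the boundary between the mixed and spin glass phases to be vertical. Pei \cite{Pei} has rigorous results on the ferromagnetic boundary below the Nishimori point.

For the SK model, Zhou \cite{Zhou} proved that the Parisi measure has interval support near the critical temperature. Lopatto proved that the AT condition is exact \cite{LopAT} and that the support is connected at every temperature and uniform field \cite{Lop}. We use the same variational conditions as these papers, and we exclude gaps through the sign of a third derivative, as in \cite{Lop}. The inequality of \cite{Lop} assumes moment conditions for a single kind of site, so it does not apply to an average over degrees. Lemma~\ref{lem:sign} below supplies the inequality that we need.

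\section*{The $\pm J$ model on a network}

Let $\nu$ be a probability distribution on $(0,\infty)$ with $\int w^2d\nu=1$. Give site $i\le N$ the weight $w_i=\inf\{x\ge0:\nu((x,\infty))\le i/N\}$, so that $w_1^2=o(N)$. Join each pair $i,j$ independently with probability $d\,w_iw_j/N$, where $d=d_N\to\infty$ and $d\,w_1^2\le N$. Expected degrees are then asymptotically proportional to the weights. The network is \emph{scale-free} with exponent $\lambda>3$ if
\begin{equation}
 d\nu=c_\lambda w^{-\lambda}dw\quad(w\ge w_0),\qquad
 w_0^2=\frac{\lambda-3}{\lambda-1},\quad c_\lambda=(\lambda-1)w_0^{\lambda-1}.
 \label{pareto}
\end{equation}

The Boltzmann factor is $\exp(K\sum_{\langle ij\rangle}\tau_{ij}S_iS_j)$ with $S_i=\pm1$. The signs $\tau_{ij}$ are independent and positive with probability $p$, and $e^{2K_p}=p/(1-p)$. As in the SK model we scale
\[
 K=\frac1{T\sqrt d},\qquad K_p=\frac1{T_p\sqrt d}.
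\]
The Nishimori line is $T=T_p$. Vertical lines of the phase diagram are lines of constant $T_p$.

The free energy is given by a Parisi formula. Put $L=T^{-2}\int w\,d\nu$. For a probability measure $\mu$ on $[0,L]$ with distribution function $\zeta$, let $\Phi_w(s,y)$ solve
\[
 \partial_s\Phi_w+\frac w2\left(\partial_y^2\Phi_w+\zeta(s)(\partial_y\Phi_w)^2\right)=0,
 \qquad \Phi_w(L,y)=\log 2\cosh y,
\]
and define
\[
 \mathcal P(\mu,h)=\int\Phi_w(0,wh)\,d\nu-\frac{T^2}2\int_0^Ls\zeta(s)\,ds,
 \qquad F(h)=\min_\mu\mathcal P(\mu,h).
\]
Then, with $[\,\cdot\,]$ the average over the network and the signs,
\begin{equation}
 \lim_{N\to\infty}\frac1N[\log Z]=\max_{h\ge0}\left\{F(h)-\frac12TT_ph^2\right\}.
 \label{free}
\end{equation}

This follows from known results in three steps. First replace the coupling of each pair by a Gaussian variable of mean $w_iw_j/(TT_pN)$ and variance $w_iw_j/(T^2N)$. The changes in the first two moments, and the third absolute moments, are uniformly $o(w_iw_j/N)$. The first three derivatives of $\log Z$ in a coupling are bounded, so Lindeberg's replacement argument shows that $[\log Z]$ changes by $o(N)$.

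Next, up to a negligible constant, the means contribute
\[
 \frac{NM^2}{2TT_p}=N\max_h\left(hM-\frac12TT_ph^2\right),\qquad M=\frac1N\sum_iw_iS_i .
\]
Discretizing $h$ and using Gaussian concentration, as in \cite{Chen}, gives (\ref{free}), with $F(h)$ the limit of $N^{-1}[\log Z]$ for the centered Gaussian model in the fields $w_ih$. In particular $F$ is convex.

Finally, when $\nu$ has finite support, the centered model is a multi-species SK model with the nonnegative definite variance matrix $ww'/(2T^2)$. The expression for $F$ is then Theorem~1 of \cite{Pan}, whose upper bound is due to \cite{BCMT}. For general $\nu$, replace $w$ by its conditional mean $\tilde w$ on a fine finite partition. By Gaussian interpolation both sides change by $O(\int|w-\tilde w|\,d\nu)$.

We shall use the following standard properties of the Parisi equation \cite{AC1,AC2,JT}; see also Lemmas 2.1, 2.2 and 3.1 of \cite{Lop}. Write $u,C,D,A$ for the first four $y$-derivatives of $\Phi_w$. Inside an expectation $\E$ they are evaluated at $(s,X_s)$, where
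\[
 dX_s=w\zeta(s)u(s,X_s)\,ds+\sqrt w\,dB_s,\qquad X_0=wh,
\]
and $B$ is a Brownian motion. For fixed $w$, these derivatives and the process $X$ depend continuously on $h$ and on $\zeta\in L^1$. From the top of the support of $\mu$ onwards, $u=\tanh y$. One has
\begin{equation}
 0<C\le1-u^2,\qquad |D|\le2C,\qquad |A|\le4C .
 \label{bounds}
\end{equation}
The constants do not depend on $w$ or $\mu$. Indeed, for a step function $\zeta$, the Ruelle cascade representation writes $\Phi_w(s,y)$ as $\E\log(a_+e^y+a_-e^{-y})$ with random $a_\pm>0$. Up to a constant this is an average of translates of $\log\cosh y$, which satisfies (\ref{bounds}). The upper bounds pass to general $\zeta$ by continuity.

By It\^o's formula $u(s,X_s)$ is a martingale, $C(s,X_s)$ is a supermartingale, and
\begin{equation}
\begin{aligned}
 \partial_s\E u^2&=w\,\E C^2, & \partial_s\E C^2&=w\,\E(D^2-2\zeta C^3),\\
 \partial_s\E D^2&=w\,\E(A^2-6\zeta CD^2),\qquad & \partial_s\E C^3&=3w\,\E(CD^2-\zeta C^4).
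\end{aligned}
\label{ito}
\end{equation}

The value $\Phi_w(0,wh)$ is strictly convex in $\mu$ \cite{AC2}, and its derivative towards $\tilde\mu$ is $\frac w2\int(\tilde\zeta-\zeta)\E u^2ds$. Hence $\mathcal P(\cdot,h)$ has a unique minimizer, the \emph{Parisi measure} at $h$. Set
\[
 g(s)=\int w\,\E u^2\,d\nu-T^2s .
\]
A measure $\mu$ is the Parisi measure exactly when each point of its support maximizes $s\mapsto\int_0^sg$. Since $g(0)\ge0>g(L)$, it follows that
\begin{equation}
 g=0\quad\text{and}\quad g'\le0\quad\text{on the support of the Parisi measure.}
 \label{support}
\end{equation}
The convex function $F$ is touched from above at $h$ by $\mathcal P(\mu,\cdot)$, with $\mu$ the Parisi measure at $h$. It is therefore differentiable, with $F'(h)=\int w\,u(0,wh)\,d\nu$.

The familiar gauge constraint on the ferromagnetic boundary takes the form
\begin{equation}
 T_p\ge1\quad\Longrightarrow\quad h=0\text{ is the only maximizer in (\ref{free}).}
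 \label{noferro}
\end{equation}
To see this, let $h>0$ and let $s_0$ be the bottom of the support. It is positive because $g(0)>0$. The variable $\xi=hX_{s_0}/s_0$ is Gaussian with mean and variance both equal to $v=wh^2/s_0$. It thus obeys the Nishimori identity $\E f(\xi)=\E f(\xi)\tanh\xi$ for odd $f$. In particular $\E\tanh^2\xi=\E\tanh\xi<v$. The Schwarz inequality and $g(s_0)=0$ give
\[
 F'(h)=\int w\,\E\big(u(s_0,X_{s_0})\tanh\xi\big)\,d\nu<(T^2s_0)^{1/2}(h^2/s_0)^{1/2}=Th,
\]
which proves (\ref{noferro}).

\section*{Order parameters near the multicritical point}

\subsection*{Definitions and main results}

A point $(T,T_p)$ is \emph{ferromagnetic} if every maximizer $h$ in (\ref{free}) is positive. It is \emph{RS} if the Parisi measure at every maximizer is a point mass, and \emph{RSB} if none of these measures is a point mass. It is \emph{mixed} if it is both ferromagnetic and RSB.

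As is customary for mean-field models, we describe the overlap through the Parisi measure. Level $s$ represents the weighted overlap $T^2s$ and the ordinary overlap $\int\E u^2d\nu$. The latter has a positive continuous derivative in $s$, so a continuous part in one variable is a continuous part in the other. We do not prove convergence of the finite-size overlap distribution.

The multicritical point is $T=T_p=1$. The quadrant $T,T_p\ge1$ is paramagnetic, because there $h=0$ and $\delta_0$ satisfies the optimality condition. We shall see that the quadrant $T<1\le T_p$ is a spin glass, and that the Nishimori line is an RS ferromagnet for all $T<1$. For $T<1$ we label directions from the multicritical point by
\[
 \kappa=\frac{1-T_p}{1-T}.
\]
Thus $\kappa=0$ is the vertical, $\kappa=1$ is the Nishimori line, and points with $\kappa<1$ lie below that line.

For $t>0$ and $r\ge0$ let $Y=rt+\sqrt t\,z$, with $z$ standard Gaussian, and put
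\[
 \varphi_m(t,r)=\frac{\E\tanh Y}{rt},\qquad
 \varphi_q(t,r)=\frac{\E\tanh^2Y}{t},\qquad
 \varphi_a(t,r)=\E\sech^4Y,
\]
with $\varphi_m(t,0)=\E\sech^2Y$. For $3<\lambda<4$ define
\[
 I_j(r)=\int_0^\infty\big(1-\varphi_j(t,r)\big)\,t^{2-\lambda}\,dt\qquad(j=m,q,a).
\]

\begin{theorem}\label{thm:wedge}
Let the network be scale-free with $3<\lambda<4$. The equation $I_q(r)=I_a(r)$ has exactly one root $r_*$ in $(0,1)$. The number
\begin{equation}
 \kappa_\lambda=\frac{2I_m(r_*)}{I_q(r_*)}-1
 \label{slope}
\end{equation}
lies in $(0,1)$, and it takes every value in $(0,1)$ as $\lambda$ ranges over $(3,4)$.

\textup{(a)} For each $\delta>0$ and all $T<1$ close enough to $1$, the points with $\kappa_\lambda+\delta\le\kappa\le1$ are RS and ferromagnetic, and the points with $\kappa\le\kappa_\lambda-\delta$ are RSB.

\textup{(b)} There is $\delta_0>0$ with the following property. For each $\delta\in(0,\delta_0)$ and all $T<1$ close enough to $1$, every point of the wedge
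\[
 \kappa_\lambda-\delta_0\le\kappa\le\kappa_\lambda-\delta
\]
is mixed. At each maximizer in \textup{(\ref{free})}, the support of the Parisi measure is an interval of positive length, and the measure has a bounded density in the interior of that interval.
\end{theorem}

Part (b) is the situation that the right half of Figure~3 of \cite{NS} presents as impossible. There is no conflict with the gauge identity of that paper. By (a), a whole sector adjoining the Nishimori line is RS, so derivatives taken at a fixed point of the line with $T<1$ do not see the wedge. What fails is the passage from those derivatives to the geometry at the multicritical point.

The second result says exactly when the vertical start is correct. Let
\[
 \ell(x)=\int_{w\le x}w^3\,d\nu .
\]
This increasing function is \emph{slowly varying} if $\ell(2x)/\ell(x)\to1$ as $x\to\infty$. That is so when the third moment is finite, and it is so for (\ref{pareto}) precisely when $\lambda\ge4$.

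\begin{theorem}\label{thm:vertical}
Let $\nu$ be any distribution on $(0,\infty)$ with $\int w^2d\nu=1$.

\textup{(a)} If $\ell$ is slowly varying, then for each $\delta>0$ and all $T<1$ close enough to $1$, the points with $\delta\le\kappa\le1$ are RS and ferromagnetic.

\textup{(b)} Otherwise there are $\delta>0$ and temperatures $T_n\uparrow1$ at which all points with $\kappa\le\delta$ are RSB.
\end{theorem}

In case (a), property (\ref{noferro}) confines any mixed phase below the Nishimori line to a vertical cusp, as predicted in \cite{NS}.

\subsection*{Location of the replica-symmetric region}

We first list properties of the functions $\varphi_j$. The convolution of two even functions that decrease in $|y|$ is again such a function. Also, $\varphi_m$ is the average of $\E\sech^2(y+\sqrt t\,z)$ over $0\le y\le rt$. Hence $\varphi_m$ and $\varphi_a$ decrease strictly with $r$, while $\varphi_q$ increases strictly. Moreover
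\begin{equation}
 \varphi_m^2\le\varphi_q<\varphi_a\quad(r=0),\qquad
 \varphi_a<\varphi_m=\varphi_q\quad(r=1).
 \label{ends}
\end{equation}
At $r=0$ these are the Schwarz inequality for $\E(z\tanh Y)$ and the Gaussian Poincar\'e inequality. At $r=1$ they follow from $\varphi_m\ge\E\sech^2Y$ and the Nishimori identity. Uniformly for bounded $r$, all three functions are $O(t^{-1/2})$ as $t\to\infty$, and as $t\to0$
\begin{equation}
 \varphi_m=1-t+O(t^2),\quad \varphi_q=1-(2-r^2)t+O(t^2),\quad \varphi_a=1-2t+O(t^2).
 \label{taylor}
\end{equation}

Write $\langle f\rangle_b=\int w^2f(wb)\,d\nu$ for a function $f(t)$. When $\mu=\delta_b$ with $b>0$, the variable $X_b$ has the law of $Y$ with $t=wb$ and $r=h/b$. For $h>0$, the conditions $g(b)=0$ and $F'(h)=TT_ph$ become the RS equations
\begin{equation}
 \langle\varphi_q\rangle_b=T^2,\qquad \langle\varphi_m\rangle_b=TT_p,
 \label{RS}
\end{equation}
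and $g'(b)\le0$ becomes the AT condition
\begin{equation}
 \langle\varphi_a\rangle_b\le\langle\varphi_q\rangle_b .
 \label{AT}
\end{equation}

Fix $T<1$. For $y\ge0$, the ratio $\E\tanh^2(y+\sqrt t\,z)/t$ decreases strictly with $t$. This is the lemma of Lata\l a and Guerra \cite{Tal}: with $f=\tanh$ evaluated at $U=y+\sqrt t\,z$, the derivative is $t^{-2}\{\E f(Uf'-f)-y\,\E ff'\}<0$. So for each $h\ge0$ the first equation of (\ref{RS}) has a unique root $b(h)\in(0,L)$. This root is continuous and increasing in $h$.

Since $\partial_b\mathcal P(\delta_b,h)=\frac b2(T^2-\langle\varphi_q\rangle_b)$, the root minimizes $\mathcal P(\delta_b,h)$. Call the minimum $R(h)$. Then
\begin{equation}
 F\le R,\qquad R'(h)=h\chi(h),\qquad \chi(h)=\langle\varphi_m\rangle_{b(h)} .
 \label{R}
\end{equation}
For $y>0$, the ratio $\E\tanh(y+\sqrt t\,z)/y$ decreases in $y$. It also decreases in $t$, because $\tanh''$ is odd and negative on $(0,\infty)$. Thus $\chi$ decreases strictly to zero. It follows that (\ref{RS}) has a solution with $h>0$ exactly when $\chi(0)>TT_p$, and this $h$ is then the only maximizer of $R(h)-TT_ph^2/2$.

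\begin{lemma}\label{lem:RS}
Let $T<1$.

\textup{(i)} If $0<h\le b(h)$ and \textup{(\ref{AT})} holds at $b=b(h)$, then $\delta_{b(h)}$ is the Parisi measure at $h$, so that $F(h)=R(h)$.

\textup{(ii)} A point with $\kappa\le1$ is RS and ferromagnetic if \textup{(\ref{RS})} has a solution with $h>0$ satisfying \textup{(\ref{AT})}. Otherwise it is RSB.
\end{lemma}

\begin{proof}
(i) Take $\mu=\delta_b$. We claim that for each $w$, and $r\le1$,
\begin{equation}
 \E C^2(s,X_s)<\E C^2(b,X_b)\qquad(s\ne b).
 \label{peak}
\end{equation}
For $s<b$ this follows from (\ref{ito}) with $\zeta=0$. For $s>b$ the drift is $w\tanh X$, so $X$ is a Brownian motion transformed by the function $\cosh$. With $v=w(s-b)$ and an independent standard Gaussian $z'$,
\[
 \E C^2(s,X_s)=e^{-v/2}\,\E\int\frac{\rho(y)}{\cosh y}\sech^3(y+\sqrt v\,z')\,dy,
\]
where
\begin{equation}
 \rho(y)=(2\pi t)^{-1/2}\cosh(ry)\,e^{-y^2/(2t)-r^2t/2}
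 \label{rho}
\end{equation}
is the symmetrized density of $Y$. For $r\le1$ the even function $\rho/\cosh$ decreases in $|y|$. The integral is therefore largest at $z'=0$, where it equals $\E C^2(b,X_b)$. This proves (\ref{peak}).

Hence $g'(s)<g'(b)\le0$ for $s\ne b$. As $g(b)=0$, the point $b$ is the only maximizer of $\int_0^sg$.

(ii) A solution of (\ref{RS}) with $T\le T_p$ has $r\le1$, since $\varphi_q>\varphi_m$ for $r>1$. If it satisfies (\ref{AT}), then (i) and (\ref{R}) show that its $h$ is the only maximizer in (\ref{free}).

Conversely, suppose that a maximizer $h$ has Parisi measure $\delta_b$. If $b=0$, then (\ref{support}) forces $h=0$, and $g'(0)=1-T^2>0$ contradicts (\ref{support}). So $b>0$, and (\ref{support}) gives (\ref{AT}) and the first equation of (\ref{RS}). By (\ref{ends}) we have $r\ne0$. Thus $h>0$, and the second equation holds as well.
\end{proof}

On the Nishimori line with $T<1$, the equations (\ref{RS}) have a solution with $r=1$, and it satisfies (\ref{AT}) by (\ref{ends}). The quadrant $T<1\le T_p$ is RSB by (\ref{noferro}) and part (ii). This completes the identification of the multicritical point.

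\subsection*{Direction of the AT line}

It is convenient to use
\[
 \theta=\frac{1-TT_p}{1-T^2}=\frac{1+T\kappa}{1+T},
\]
which tends to $(1+\kappa)/2$ as $T\to1$. If $r\le1$ and $\langle\varphi_q\rangle_b=T^2$, then $T^2\le\langle\varphi_m(\cdot,0)\rangle_b$. Therefore $b\to0$ as $T\to1$, uniformly in $r\in[0,1]$.

\begin{proof}[Proof of Theorem \ref{thm:vertical}]
Put $V=\langle t\,1_{t\le1}\rangle_b=b\,\ell(1/b)$ and $W=\langle\min(1,t^2)\rangle_b$. If $\ell$ is slowly varying, Karamata's theorem \cite{BGT} gives $\int_0^xw\,d\ell=o(x\ell(x))$ and $\int_x^\infty w^{-1}d\ell=o(\ell(x)/x)$. Hence $W=o(V)$ as $b\to0$. The converse holds because $W\ge\frac b2(\ell(2/b)-\ell(1/b))$.

(a) By (\ref{taylor}), uniformly for $r\le1$,
\[
 1-\langle\varphi_m\rangle_b=V+O(W),\quad
 1-\langle\varphi_q\rangle_b=(2-r^2)V+O(W),\quad
 1-\langle\varphi_a\rangle_b=2V+O(W).
\]
Taking $r=0$ gives $(1-\chi(0))/(1-T^2)\to1/2$. So (\ref{RS}) has a solution with $h>0$ when $\delta\le\kappa\le1$ and $T$ is near $1$. It obeys $\theta=(2-r^2)^{-1}+o(1)$, so $r$ stays away from zero. Then $\langle\varphi_q-\varphi_a\rangle_b=r^2V+O(W)>0$, and Lemma~\ref{lem:RS} applies.

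(b) The function $\psi(t)=1-\varphi_m(t,0)$ is strictly increasing and comparable to $\min(1,t)$. As $W$ is not $o(V)$, there are $c>0$ and $b_n\to0$ with $\langle\psi^2\rangle_{b_n}\ge c\langle\psi\rangle_{b_n}$. Define $T_n$ by $1-T_n^2=2\langle\psi\rangle_{b_n}$.

Monotonicity in $r$ and (\ref{ends}) give $\varphi_m\le1-\psi$ and $\varphi_q\ge(1-\psi)^2$ for every $r$. Any solution of (\ref{RS}) at $T_n$ thus has $1-T_n^2\le\langle2\psi-\psi^2\rangle_b$, which implies $b\ge b_n$. Furthermore
\[
 (2\theta-1)(1-T_n^2)=\langle1-2\varphi_m+\varphi_q\rangle_b\ge\langle\psi^2\rangle_b\ge\frac c2(1-T_n^2).
\]
For large $n$ there is consequently no solution with $\kappa\le c/4$, and these points are RSB by Lemma~\ref{lem:RS}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:wedge}, except part \textup{(b)}]
The integrals $I_j$ converge and are continuous in $(r,\lambda)$. The difference $I_a-I_q$ increases strictly with $r$. By (\ref{ends}) it is negative at $0$ and positive at $1$. So $r_*$ exists, is unique, and is continuous in $\lambda$.

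On $[0,1]$ both $I_m$ and $I_q$ are positive, and $I_m/I_q$ increases strictly. By (\ref{ends}) this ratio exceeds $1/2$ at $r=0$ and equals $1$ at $r=1$. Hence $0<\kappa_\lambda<1$.

As $\lambda\uparrow4$, (\ref{taylor}) gives $(4-\lambda)(I_m,I_q,I_a)\to(1,2-r^2,2)$ uniformly on $[0,1]$. Thus $r_*\to0$ and $\kappa_\lambda\to0$. As $\lambda\downarrow3$, the decay of the $\varphi_j$ gives $(\lambda-3)I_j\to1$ uniformly, and $\kappa_\lambda\to1$. By continuity every value in $(0,1)$ is taken.

For (a), a change of variables shows that, uniformly for $r\le1$ as $b\to0$,
\[
 1-\langle\varphi_j\rangle_b=c_\lambda b^{\lambda-3}\big(I_j(r)+o(1)\big).
\]
Taking $r=0$ shows that $\chi(0)>TT_p$ when $\kappa\ge\kappa_\lambda$ and $T$ is near $1$, so (\ref{RS}) is solvable there. Every solution with $\kappa\le1$ obeys $\theta=I_m(r)/I_q(r)+o(1)$. When $|\kappa-\kappa_\lambda|\ge\delta$, the difference $r-r_*$ is therefore bounded away from zero and has the sign of $\kappa-\kappa_\lambda$. Condition (\ref{AT}) reads $I_a(r)-I_q(r)+o(1)\ge0$. Lemma~\ref{lem:RS} now gives (a).
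\end{proof}

\subsection*{Proof of continuous breaking in the wedge}

The following lemma decides between continuous and stepwise breaking at the AT line.

\begin{lemma}\label{lem:sign}
Let $C(y)=\sech^2y$, $D=C'$ and $A=C''$, evaluated at $Y=rt+\sqrt t\,z$ with $0<r\le1$.

\textup{(i)} For $3<\lambda<4$ one has $\int_0^\infty t^{3-\lambda}\,\E(D^2-C^3)\,dt\le0$.

\textup{(ii)} For all $t>0$ and $0\le x\le1/2$ one has $\E(A^2-12xCD^2+6x^2C^4)>0$.
\end{lemma}

\begin{proof}
With $u=\tanh y$ we have $C=1-u^2$, $D=-2uC$ and $A=(6u^2-2)C$.

(i) Let $p_t$ be the density of $B_t+rt$, and put $G(y)=\int_0^\infty t^{3-\lambda}p_t(y)\,dt$. For $y>0$, decomposing at the first passage time $\tau_y$ of $B_t+rt$ to $y$ gives
\[
 G(y)=\E\int_0^\infty(\tau_y+t)^{3-\lambda}p_t(0)\,dt .
\]
This decreases with $y$, since $\lambda>3$. So does $G(y)+G(-y)=(1+e^{-2ry})G(y)$.

On $(0,\infty)$, the even function $D^2-C^3=(5u^2-1)C^2=-(uC^2)'$ is first negative and then positive, and its integral is zero. Its integral against a decreasing weight is therefore nonpositive.

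(ii) Set $v=u^2$ and $\gamma=\sqrt{1-v}$. Define
\[
 H(y)=\int_0^y(A^2-12xCD^2+6x^2C^4)(y')\cosh y'\,dy' .
\]
The expectation equals $2\int_0^\infty(\rho/\cosh)\,dH$, with $\rho$ from (\ref{rho}). Since $\rho/\cosh$ decreases strictly to zero, integration by parts shows that it suffices to prove $H(y)>0$ for $y>0$.

In the variable $u$,
\[
 \frac{dH}{du}=\gamma\left\{(6v-2)^2-48xv(1-v)+6x^2(1-v)^2\right\}.
\]
The $u$-derivatives of $u\gamma^3$ and $u^3\gamma^3$ are $\gamma(1-4v)$ and $\gamma(3v-6v^2)$. Hence
\[
 H=u\gamma^3(a_1Q+a_2-a_3v),\qquad Q=\frac1{u\gamma^3}\int_0^u\sqrt{1-\eta^2}\,d\eta,
\]
where
\[
 a_1=\tfrac52-6x+\tfrac{15}4x^2>0,\qquad a_2=\tfrac32+6x+\tfrac94x^2,\qquad a_3=6+8x+x^2 .
\]

The function $\gamma^3Q=\int_0^1\sqrt{1-v\eta^2}\,d\eta$ is concave in $v$, with end values $1$ and $\pi/4$. It is thus at least $1-v/4$, and
\[
 Q\ge\tfrac34\gamma^{-3}+\tfrac14\gamma^{-1}\ge\max\left\{1+v,\;12-\tfrac{47}2\gamma^2\right\}.
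\]
The first entry of the maximum comes from the tangent line at $v=0$. The second comes from the inequality of arithmetic and geometric means, which gives
\[
 \tfrac34\gamma^{-3}+\tfrac{45}2\gamma^2\ge5\left\{(\tfrac38)^2(\tfrac{15}2)^3\right\}^{1/5}>\tfrac{45}4,
 \qquad \tfrac14\gamma^{-1}+\gamma^2\ge\tfrac34 .
\]
So $a_1Q+a_2-a_3v$ is bounded below by a piecewise linear function of $v$ with nodes $0$, $5/9$ and $1$. Its values at the nodes are
\[
 4+6x^2,\qquad \frac{74-280x+271x^2}{36},\qquad \frac{102-296x+185x^2}4 .
\]
The second has negative discriminant. The third decreases on $[0,1/2]$ to the value $1/16$. All three are positive, and so $H>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:wedge}\textup{(b)}]
Take any sequences $T_n\uparrow1$ and $\kappa_n\to\kappa_\lambda$, and any maximizers $h_n$ with Parisi measures $\mu_n$. We show that for large $n$ one has $h_n>0$ and the support of $\mu_n$ is connected.

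\medskip\noindent\emph{Step 1: rescaling.}
Define $\sigma=\sigma_n\to0$ by $c_\lambda\sigma^{\lambda-3}=1-T_n^2$. From now on measure $s$, $b$ and $h$ in units of $\sigma$, the weights in units of $1/\sigma$, and $g$ in units of $\sigma(1-T_n^2)$. The equations for $\Phi_w$ and $X$ keep their form, the endpoint $L$ tends to infinity, and
\begin{equation}
 g(s)=s-\int\left(s-w^{-1}\E u^2\right)d\pi_\sigma,\qquad
 g'(s)=1-\int\left(1-\E C^2\right)d\pi_\sigma,
 \label{scaled}
\end{equation}
where $d\pi_\sigma=w^{2-\lambda}1_{w\ge\sigma w_0}\,dw$.

Write $u_0=u(0,wh)$, so that $0\le u_0\le\min(1,wh)$. If $s$ and the support of $\mu$ lie in $[0,\bar b]$, then
\[
 1-\E C(s,X_s)\le\E u^2(\bar b,X_{\bar b})\le u_0^2+w\bar b .
\]
For bounded $h$ and $\bar b$, both integrands in (\ref{scaled}) are therefore $O(\min(1,w))$, which is $\pi_0$-integrable. So (\ref{scaled}) also makes sense at $\sigma=0$, and dominated convergence applies as $\sigma\to0$.

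\medskip\noindent\emph{Step 2: the maximizers converge.}
The root $b(h)$ now solves $\int(1-\varphi_q(wb,h/b))\,d\pi_\sigma=1$. The left side increases strictly with $b$, also when $\sigma=0$. At $\sigma=0$ the solutions with $r\le1$ are
\[
 b=I_q(r)^{-1/(\lambda-3)},\qquad h=rb .
\]
Here $h$ increases strictly from $0$ to a value $\bar h$ as $r$ runs over $[0,1]$. Let $(b_*,h_*)$ correspond to $r_*$.

For each $h\in[0,\bar h]$, monotonicity in $b$ shows that the roots converge as $\sigma\to0$. Hence the increasing functions $\Theta_n(h)=(1-\chi(h))/(1-T_n^2)$ converge on $[0,\bar h]$ to $\Theta(h)=I_m(r)/I_q(r)$.

Let $f_n(h)$ be the RS objective, that is, the expression in braces in (\ref{free}) with $R$ in place of $F$. Subtract its value at zero and divide by $\sigma^2(1-T_n^2)$. By (\ref{R}),
\[
 f_n'(h)=h\big(\theta_n-\Theta_n(h)\big),\qquad \theta_n\to\Theta(h_*).
\]
So $f_n$ converges uniformly on $[0,\bar h]$ to a function whose only maximizer is $h_*$. For large $n$, $f_n$ decreases on $[\bar h,\infty)$.

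Fix $h'\in(h_*,\bar h)$. For large $n$ the hypotheses of Lemma~\ref{lem:RS}(i) hold at $h'$, so $F=R$ there. Since $F\le R$ everywhere and $h_n$ maximizes the true objective, $f_n(h_n)\ge f_n(h')$. Letting $n\to\infty$ and then $h'\downarrow h_*$ gives $h_n\to h_*>0$.

\medskip\noindent\emph{Step 3: the supports shrink to $b_*$.}
Let $b$ be the top of the support of $\mu_n$. At $s=b$ we have $\E u^2\le u_0^2+\min(1,wb)$. Thus $g(b)=0$ implies
\[
 b\int\Big(1-\frac1{wb}\Big)_+d\pi_\sigma\le b+\int\frac{u_0^2}w\,d\pi_0 .
\]
The last integral is bounded in $n$. The integral on the left exceeds $2$ once $b$ and $n$ exceed fixed constants. The supports therefore lie in a fixed interval $[0,\bar b]$.

Pass to a subsequence along which $\mu_n\to\mu$ weakly. Let $g_\mu$ and $g_*$ be the functions (\ref{scaled}) at $\sigma=0$ and $h=h_*$, for $\mu$ and $\delta_{b_*}$ respectively. The functions $g$ of $\mu_n$ converge locally uniformly to $g_\mu$. Hence every limit of support points of $\mu_n$ maximizes $\int_0^sg_\mu$ on $[0,\infty)$. In particular this holds for every point of the support of $\mu$.

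On the other hand $g_*(b_*)=g_*'(b_*)=0$. By (\ref{peak}), $b_*$ is the only maximizer of $\int_0^sg_*$. Let $\zeta$ and $\zeta_*$ be the distribution functions of $\mu$ and $\delta_{b_*}$. Integration by parts turns the two maximum properties into
\[
 \int(\zeta-\zeta_*)\,g_\mu\,ds\le0\le\int(\zeta-\zeta_*)\,g_*\,ds .
\]
If $\mu\ne\delta_{b_*}$, strict convexity of $\Phi_w(0,wh_*)$ for each $w$ gives $\int(\zeta-\zeta_*)(g_\mu-g_*)\,ds>0$, a contradiction. So $\mu=\delta_{b_*}$ and $g_\mu=g_*$. It follows that all support points of $\mu_n$ tend to $b_*$.

\medskip\noindent\emph{Step 4: there are no gaps.}
The drift of $X$ is nonnegative while $X>0$. So $X_{\bar b}\ge wh/2$ unless $\sqrt w\,B$ reaches $-wh/2$ by time $\bar b$, and that event has probability at most $e^{-wh^2/(8\bar b)}$. Consequently, for all $s$,
\begin{equation}
 \E C(s,X_s)\le1-u_0^2\le2\,\E(1-\tanh X_{\bar b})\le c_1e^{-c_2w},
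 \label{decay}
\end{equation}
with positive constants independent of large $n$. Also $\int_0^1w\,d\pi_0<\infty$, since $\lambda<4$. Together with (\ref{bounds}), these facts justify the differentiations and limits below.

Suppose that, for infinitely many $n$, the support of $\mu_n$ has a gap. Let $x_n$ be the constant value of the distribution function on it. By (\ref{support}), $g'$ has mean zero over the gap and is nonpositive at both ends. It therefore attains its maximum over the gap at an interior point $s_n$. There $g''=0$ and $g'''\le0$, which by (\ref{ito}) means
\[
 \int w\,\E(D^2-2x_nC^3)\,d\pi_\sigma=0,\qquad
 \int w^2\,\E(A^2-12x_nCD^2+6x_n^2C^4)\,d\pi_\sigma\le0 .
\]

Along a subsequence $x_n\to x\in[0,1]$. By Steps 2 and 3 we have $s_n\to b_*$. For each $w$, the functions $C,D,A$ at time $s_n$ converge to those of Lemma~\ref{lem:sign}, and $X_{s_n}$ converges in law to $Y$ with $t=wb_*$ and $r=r_*$. Thus
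\[
 \int_0^\infty t^{3-\lambda}\,\E(D^2-2xC^3)\,dt=0,\qquad
 \int_0^\infty t^{4-\lambda}\,\E(A^2-12xCD^2+6x^2C^4)\,dt\le0 .
\]
The equality and Lemma~\ref{lem:sign}(i) give $x\le1/2$. The inequality then contradicts Lemma~\ref{lem:sign}(ii).

\medskip\noindent\emph{Step 5: conclusion.}
The sequences were arbitrary. Hence there is $\delta_0>0$ such that every point with $|\kappa-\kappa_\lambda|\le\delta_0$ and $0<1-T\le\delta_0$ is ferromagnetic, with connected support at each maximizer. By part (a), the support is not a single point when $\kappa\le\kappa_\lambda-\delta$ and $T$ is close enough to $1$.

On this interval $g$ vanishes identically. So (\ref{ito}) gives, almost everywhere in its interior,
\[
 \zeta(s)=\frac{\int w\,\E D^2\,d\pi_\sigma}{2\int w\,\E C^3\,d\pi_\sigma}.
\]
By (\ref{bounds}), (\ref{ito}) and (\ref{decay}), the numerator and denominator are Lipschitz in $s$, and the denominator is positive. Since $\zeta$ is right-continuous, the identity holds throughout the interior. The Parisi measure therefore has a bounded density there.
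\end{proof}

\section*{Conclusion}

Gauge symmetry does not force a continuously broken mixed phase to end in a cusp, and it does not fix the direction of the AT line. On scale-free networks of large mean degree with $3<\lambda<4$, the AT line starts in the direction (\ref{slope}). It borders a mixed wedge in which the Parisi measure has a continuous part. Among networks of the kind studied here, the vertical start is equivalent to slow variation of the truncated third moment of the weights. Within the scale-free family the threshold is exactly $\lambda=4$.

We have not located the other edge of the mixed phase, and continuous breaking is established only in a wedge next to the AT line. The results concern the limit of large connectivity. They leave open whether the cusp proposed in \cite{NS} is correct on finite-dimensional lattices.

\end{document}
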